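\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\rd}{\mathrm{d}}

\title{The Vitushkin--Henkin Problem for Functions of Two Variables\\ and Non-Uniqueness Over Probability Measure Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a distribution $\rho_x$ on an open subset of $\R^m$ be observed through finitely many pushforwards $(\calG_i)_\#\rho_x$, where each $\calG_i$ has rank less than $m$. Can the combined data determine every $\rho_x$? For suitable Lipschitz maps they can, by Kolmogorov's superposition theorem. We prove that they cannot if the maps are $C^1$ and no two of them locally share two independent observables. In that case every ball supports an infinite-dimensional space of bounded signed densities that no map detects, even after multiplication by finitely many prescribed continuous weights. For $m\ge3$ and maps of rank at most two, the condition on pairs is not needed. By duality, for fixed $C^1$ maps $\calG_i:[0,1]^m\to\R^2$ and fixed continuous $p_i$, the sums $\sum_ip_i\,\varphi_i\circ\calG_i$ are nowhere dense in $C$ and in $L^1$. This settles the Vitushkin--Henkin problem on linear superpositions for functions of two variables. Fridman had proved the case of $C^2$ maps without weights in 1972. For rank three and higher we do not remove the condition on pairs.
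\end{abstract}

\section{Introduction}
In many inverse problems the parameter varies across a population, and the object to be recovered is its law. Li, Oprea, Wang and Yang~\cite{LOWY} study this task for one forward map. When the map is underdetermined, they describe the solutions selected by the entropy and by the second moment. Neither has a reason to be the true law, and the natural response is to run more experiments. We therefore consider the following problem:
\begin{equation}\label{eq:problem}
\text{Given }\rho_{y,1},\dots,\rho_{y,N},\quad\text{find }\rho_x\text{ with }(\calG_i)_\#\rho_x=\rho_{y,i}\text{ for all }i.
\end{equation}
Here $\rho_x$ is a probability measure on an open set $\Theta\subseteq\R^m$, and $\calG_i:\Theta\to\R^{n_i}$. The experiments use different samples, so the joint law of their outputs is not observed. We write $\calS$ for the set of solutions.

In Euclidean space, $2m+1$ generic scalar measurements determine a point of a compact set. Whether anything similar holds for~\eqref{eq:problem} is a question about the functions whose expectations can be read from the data, namely the sums $\sum_i\varphi_i\circ\calG_i$. On a compact set, the data determine every measure exactly when these sums are dense among continuous functions. If a detector also records averages of known quantities $p_i(x)$ in each output bin, the sums become the \emph{linear superpositions}
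\begin{equation}\label{eq:super}
F(x)=\sum_{i=1}^Np_i(x)\cdot\varphi_i(\calG_i(x))\,.
\end{equation}
These are familiar from Hilbert's thirteenth problem. Vitushkin and Henkin~\cite{Vit64,Hen64,VH67} proved that they are nowhere dense when the $\calG_i$ are scalar $C^1$ functions and the $p_i$ are continuous. By the \emph{Vitushkin--Henkin problem} we mean the question whether the same hypotheses suffice when the $\varphi_i$ depend on more than one variable. Our findings are as follows.

\underline{For maps of rank at most two}, with $m\geq 3$, the answer is yes (Corollary~\ref{cor:two}). This includes Hilbert's own setting, in which functions of three variables are to be built from functions of two.

\underline{For maps of any rank less than $m$}, the answer is yes provided that no two of the maps share two independent observables (Theorem~\ref{thm:main}). A shared observable is, locally, a function of $x$ that can be computed from either output.

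\underline{For the inverse problem}, in both cases, a solution whose density is bounded below on one ball belongs to an infinite-dimensional family of solutions (Corollary~\ref{cor:feasible}). Table~\ref{tab:summary} compares these statements with earlier ones.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|}
\hline
Rank & Maps & Weights & Sums~\eqref{eq:super} & Reference\\ \hline
$1$ & Lipschitz & none & can be dense & \cite{Kol,Fri67}\\
$1$ & $C^1$ & continuous & nowhere dense & \cite{Vit64,Hen64,VH67}\\
$2$ & $C^2$ & none & nowhere dense & \cite{Fri72}\\ \hline
$2$ & $C^1$ & continuous & nowhere dense & Corollary~\ref{cor:two}\\
any, under (H) & $C^1$ & continuous & nowhere dense & Theorem~\ref{thm:main}\\ \hline
\end{tabular}
\caption{Density of linear superpositions. The rank is always less than $m$.}
\label{tab:summary}
\end{table}

Two comments help to place the results.
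\begin{itemize}
\item The class $C^1$ differs in kind from $C^2$. The tangent planes of the fibers are only continuous, so there are no Lie brackets. Two families of fibers may twist around each other in every open set and still fit into common surfaces on a dense collection of small patches. Passing to a small ball does not remove these patches. We instead construct a compact set, possibly in many pieces, on which the equation~\eqref{eq:super} can be solved with an estimate.
\item For rank three and higher, the problem without the condition on pairs is not solved here. The last paragraph of Section~\ref{sec:estimate} indicates where the condition is needed.
\end{itemize}

Section~\ref{sec:main} states the results and reduces them to a stability estimate. Section~\ref{sec:networks} constructs the set on which the estimate holds, and Section~\ref{sec:estimate} proves the estimate.

\subsection{Related work}
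The measure-theoretic formulation for one forward map is developed in~\cite{BBE}, and its variational and stability properties in~\cite{LOWY,LOWY24}. Problem~\eqref{eq:problem} is the generalized stochastic inverse problem of Jiang et al.~\cite{JBWKW}, who compute a solution by iterated information projections. Botvinick-Greenhouse and Yang~\cite{BY} study the reverse question, and show that finitely many generic input densities and their pushforwards determine a diffeomorphism. For linear maps, non-uniqueness is classical in tomography; a strong form appears in~\cite{GKRS}.

The closest results belong to the theory of superpositions. Besides the scalar case~\cite{Vit64,Hen64,VH67,Fri70}, there is Fridman's theorem~\cite{Fri72} that unweighted sums are nowhere dense in $L^2([0,1]^3)$ when the $\calG_i$ are $C^2$ maps into $\R^2$. From this literature we take the plan of proving that the sums form a closed space on a well-chosen set, and then showing that this space is too small. We know of no published result for general $C^1$ maps of rank two.

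Three other ideas have precedents. Substituting a functional equation into itself and integrating over free parameters is a standard source of regularity~\cite{Jarai}. Lemma~\ref{lem:paths} is a local variant of the orbit theorems of Sussmann and Stefan~\cite{Sus,Ste}. Solving subsystems first, so that the remaining kernel becomes compact, follows Faddeev's treatment of the three-body problem~\cite{Fad}.

\section{The Characterization of Solutions to problem~\eqref{eq:problem}}\label{sec:main}
We state the results in Section~\ref{sec:statements}, derive them from one estimate in Section~\ref{sec:reduction}, and give examples in Section~\ref{sec:examples}.

\subsection{Non-uniqueness when the maps are $C^1$}\label{sec:statements}
Throughout, $\calG_i\in C^1(\Theta;\R^{n_i})$ and $p_i\in C(\Theta;\R^{r_i})$. Unless stated otherwise, the $\varphi_i$ in~\eqref{eq:super} are bounded Borel functions with values in $\R^{r_i}$. A \emph{ghost} is a compactly supported $\sigma\in L^\infty(\Theta)$ such that
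\[
(\calG_i)_\#(p_i\,\sigma\,\rd x)=0\,,\qquad i=1,\dots,N\,.
\]
Equivalently, $\int\sigma F\,\rd x=0$ for every superposition $F$.

\begin{definition}
The maps $\calG_i$ and $\calG_j$ \emph{share $k$ observables} on a nonempty open set $O$ if there is a $C^1$ submersion $z:O\to\R^k$ with $\ker D\calG_i+\ker D\calG_j\subseteq\ker Dz$ throughout $O$.
\end{definition}

\begin{theorem}\label{thm:main}
Suppose that every $D\calG_i$ has rank less than $m$ on $\Theta$, and that
\begin{itemize}
\item[\rm(H)] for $i\ne j$, the maps $\calG_i$ and $\calG_j$ do not share two observables on any open set.
\end{itemize}
Then the ghosts supported in any given nonempty open subset of $\Theta$ form an infinite-dimensional space.
\end{theorem}

The theorem places no restriction on the number of maps, and asks for no transversality between their fibers. In rank two, (H) can always be arranged.

\begin{corollary}\label{cor:two}
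Let $m\ge3$ and suppose that every $D\calG_i$ has rank at most two. Then the conclusion of Theorem~\ref{thm:main} holds without assuming {\rm(H)}. In particular, for $C^1$ maps $\calG_i:[0,1]^m\to\R^2$ and continuous $p_i$, the sums~\eqref{eq:super} with continuous $\varphi_i$ have closure of infinite codimension in $C([0,1]^m)$ and in $L^q([0,1]^m)$, $1\le q<\infty$.
\end{corollary}

\begin{proof}
Inside the given open set, pass to an open subset on which all ranks are constant. If two maps share two observables somewhere, both have rank two there and their kernels agree. On a smaller open set each is then a function of the other, and we merge their terms by concatenating the weights. After finitely many such steps, (H) holds on a nonempty open set. The last assertion follows because ghosts are continuous functionals on each of the listed spaces.
\end{proof}

\begin{corollary}\label{cor:feasible}
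Let the maps be as in Theorem~\ref{thm:main} or Corollary~\ref{cor:two}. Suppose that $\rho_x\in\calS$ dominates a positive multiple of Lebesgue measure on some ball. Then there is an infinite-dimensional subspace of $L^\infty$ such that $\rho_x+\sigma\,\rd x\in\calS$ for all small $\sigma$ in it. These perturbations can be chosen to leave the second moment unchanged, so $\rho_x$ is never the unique least-norm solution.
\end{corollary}

\begin{proof}
Take the ghosts supported in the ball for the weights $p_i=(1,|x|^2)$.
\end{proof}

\subsection{Reduction to a stability estimate}\label{sec:reduction}
In proving Theorem~\ref{thm:main} we may shrink the domain and enlarge the class of superpositions. This allows the following normalization.

\begin{lemma}\label{lem:normal}
It suffices to find an infinite-dimensional space of bounded functions orthogonal to all superpositions on a bounded open set $U$, for maps $g_i$ that satisfy {\rm(H)} and the conditions below. All charts and submersions extend as such to a neighborhood of $\overline U$, and the weights extend continuously.
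\begin{itemize}
\item[\rm(N1)] Each $g_i$ is a submersion onto an open set $Y_i\subseteq\R^{d_i}$ with $1\le d_i<m$. It is the $y$-component of a $C^1$ chart $x\mapsto(t,y)$, whose inverse we write as $X_i(t,y)$.
\item[\rm(N2)] Every product of nonempty open sets $O_t\times O_y$ in this chart contains a slice $O_t\times\{y\}$ on which the values of $p_i$ span $\R^{r_i}$.
\item[\rm(N3)] There are subsets $e\subseteq\{1,\dots,N\}$, called \emph{clusters}, and $C^1$ functions $z_e$ with nowhere vanishing, pairwise independent gradients. For $i\in e$, we have $g_i=(u,z_e)$ after a $C^1$ change of coordinates in $Y_i$. For $i\notin e$, the map $(g_i,z_e)$ is a submersion. Two indices whose maps share an observable on some open set lie in a common cluster.
\end{itemize}
\end{lemma}

The level sets of $z_e$ are called the \emph{leaves} of $e$. For $i\in e$ we also regard $z_e$ as a function on $Y_i$. From now on, superpositions are formed with the maps $g_i$.

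\begin{proposition}\label{prop:estimate}
In the setting of Lemma~\ref{lem:normal}, there is a ball $B\subseteq U$ with the following property. For every $\beta>0$ there are Borel sets $N_e\subseteq\R$ of measure at most $\beta$, a Borel set $E\subseteq U$ with
\[
E\cap B=\{x\in B:\ z_e(x)\notin N_e\text{ for all }e\}\,,
\]
a constant $C$, and a subspace $V_0$ of finite codimension among the superpositions, such that every $F\in V_0$ can be written as
\[
F=\sum_ip_i\cdot\varphi_i\circ g_i\ \text{ a.e.\ on }E\,,\qquad\text{with}\quad\sum_i\|\varphi_i\|_{L^1(Y_i)}\le C\|F\|_{L^1(E)}\,.
\]
\end{proposition}

The proposition is proved in Sections~\ref{sec:networks} and~\ref{sec:estimate}. We first show how it gives the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\xi\in\R^m$ and a smaller ball $B'\subseteq B$ on which, for each $i$, the map $(\xi\cdot x,g_i)$ is part of a chart. Fix a nonzero $a\in C_c(B')$, and take $\beta$ so small that $\int_Ea^2>0$. Set
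\[
\chi_\lambda=a\,1_E\cos(\lambda\,\xi\cdot x)\,.
\]
As $\lambda\to\infty$, we have $\chi_\lambda\to0$ weakly-$*$ in $L^\infty$, while $\|\chi_\lambda\|_2^2\to\frac12\int_Ea^2$.

The density of $(g_i)_\#(p_i\chi_\lambda\,\rd x)$ tends to zero uniformly. Indeed, it is an oscillatory integral over a fiber of $g_i$, and on $B$ we have $1_E=\prod_e1_{\R\setminus N_e}(z_e)$. The factors with $i\in e$ are constant on the fiber. By (N3), the others can be replaced by continuous functions of $z_e$, with an error that is small uniformly in the fiber and in $\lambda$. For a continuous, compactly supported amplitude, the Riemann--Lebesgue lemma holds uniformly in the fiber.

Proposition~\ref{prop:estimate} now gives $|\int F\chi_\lambda|\le o(1)\|F\|_{L^1(E)}$ on the closure of $V_0$ in $L^1(E)$. If this closure had a finite-dimensional complement, weak-$*$ convergence would give the same bound on the complement. Then $\|\chi_\lambda\|_\infty\to0$, which is false. So the closure of $V_0$, and hence that of all superpositions, has infinite codimension. Its annihilator in $L^\infty(E)$ consists of ghosts.
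\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
On a suitable open subset all ranks are constant. The rank theorem factors $\calG_i$ through a submersion $g_i$ with the same kernels. Terms of rank zero impose finitely many linear conditions on a ghost and may be dropped. This gives (N1).

Suppose (N2) fails on $O_t\times O_y$. Let $r'<r_i$ be the largest dimension spanned on a slice. Near a point $y$ where it is attained, the span has a continuous basis $b_1(y),\dots,b_{r'}(y)$. There $p_i=\sum_lq_l\,b_l\circ g_i$ with continuous $q_l$, and we replace $p_i$ by $(q_1,\dots,q_{r'})$, dropping the term if $r'=0$. This lowers $\sum_ir_i$, so (N2) holds after finitely many steps. It is inherited by open subsets.

For each pair that shares an observable somewhere, restrict to a set on which it does, and fix such a function $z$. Shrink further so that each of the closed conditions $\ker Dg_k\subseteq\ker \rd z$ and $\rd z\wedge \rd z'=0$ holds everywhere or nowhere. Among functions with parallel gradients keep only one, and attach to it the cluster $e=\{k:\ker Dg_k\subseteq\ker\rd z\}$. By (H), different functions give different clusters. A final restriction gives (N3) and the extension beyond $\overline U$.
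\end{proof}

\subsection{Examples}\label{sec:examples}
\subsubsection{Linear maps}
If each $\calG_i$ is linear and $0\ne v_i\in\ker\calG_i$, then $\partial_{v_1}\cdots\partial_{v_N}\chi$ is an unweighted ghost for every test function $\chi$. The formula works because the derivatives commute. For $C^1$ maps, the corresponding vector fields cannot even be composed.

\subsubsection{A nonlinear system in three variables}
Let $a$ and $h$ be $C^1$ functions, and consider
\begin{align*}
\calG_1&=(x_1,x_3)\,,&\calG_3&=\big(x_1+x_2+a(x_3)h(x_1,x_2),\,x_3\big)\,,\\
\calG_2&=(x_2,x_3)\,,&\calG_4&=(x_2,\,x_3+x_1x_2)\,.
\end{align*}
The first three maps share $x_3$, the maps $\calG_2$ and $\calG_4$ share $x_2$, and $\calG_1$ and $\calG_4$ share nothing. Taking $\varphi_3(u,z)=u\psi(z)$, $\varphi_1=\varphi_2=-\varphi_3$ and $\varphi_4=0$ produces $F=\psi(x_3)a(x_3)h(x_1,x_2)$. Large terms thus have a small sum near the zeros of $a$, which may form a Cantor set of positive measure. Such near-cancellations are the reason for the sets $N_e$ in Proposition~\ref{prop:estimate}.

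\section{The Construction of Networks}\label{sec:networks}
The value $\varphi_i(y)$ can be recovered from $F$ and the other terms, evaluated at a few points of the fiber over $y$. Repeating this step produces a tree of evaluations. In this section we find compact sets that are closed under such trees.

\subsection{Paths and trees}
Let $i_0,\dots,i_\ell$ be a word with $\ell\ge1$ and distinct consecutive letters. A \emph{path} with this word is given by $y_0\in Y_{i_0}$ and $t=(t_0,\dots,t_{\ell-1})$ through
\[
x_k=X_{i_k}(t_k,y_k)\in U\,,\qquad y_{k+1}=g_{i_{k+1}}(x_k)\,.
\]
Each $x_k$ and each $y_k$ is a $C^1$ submersion of $(y_0,t)$. For any cluster $e$,
\begin{equation}\label{eq:alternative}
\text{either }\ i_0,\dots,i_k\in e\ \text{ and }\ z_e(x_k)=z_e(y_0)\,,\qquad\text{or }\ \partial_t\,z_e(x_k)\ne0\,.
\end{equation}
Indeed, if $i_l$ is the last of these letters outside $e$, then $z_e(x_k)=z_e(x_l)$, which has nonzero derivative in $t_l$ by (N3).

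Call a path \emph{submersive} if $\partial_ty_\ell$ is onto. Call it \emph{regular} if it is submersive, or if all its letters lie in a cluster $e$ and $\partial_ty_\ell$ has range $\ker\rd z_e$. Regularity is an open condition. By~\eqref{eq:alternative} and its proof, \emph{a path with a regular final segment is regular}.

\begin{lemma}\label{lem:paths}
For every word with $\ell\ge m$, the regular paths are dense among all paths.
\end{lemma}

\begin{proof}
Let $c_k$ be the codimension of the range of $\partial_ty_k$. For $k<\ell$ it is also the codimension of the range of $\partial_tx_k$, which contains $\ker Dg_{i_k}$. Hence $m-1\ge c_0\ge\dots\ge c_\ell$. These integers are locally constant on a dense open set. Consider an open set on which they are constant and $c_\ell\ge1$.

We have $c_k=c_{k+1}$ for at least one $k$. For any such $k$, the range of $\partial_tx_k$ also contains $\ker Dg_{i_{k+1}}$. Select $m-c_k$ coordinates of $t$ and $c_k$ coordinates of $y_0$ on which $x_k$ restricts to a local diffeomorphism, the other coordinates being frozen. The selected coordinates of $y_0$, viewed as functions of $x_k$, are $c_k$ observables shared by $g_{i_k}$ and $g_{i_{k+1}}$. By (H), $c_k=1$.

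It follows that $c_{\ell-1}=c_\ell=1$, so $i_{\ell-1}$ and $i_\ell$ lie in a cluster $e$. By (H) again, the observable just found for $k=\ell-1$ has gradient parallel to that of $z_e$. Thus $\partial_tz_e(x_{\ell-1})=0$, and all letters lie in $e$ by~\eqref{eq:alternative}. Since $c_\ell=1$, the path is regular.
\end{proof}

\begin{definition}
Let $I\subseteq\{1,\dots,N\}$. An \emph{$I$-tree} is a finite rooted tree with vertices $(j,y)$, where $j\in I$ and $y\in Y_j$, built as follows. The root and every other non-terminal vertex $(j,y)$ carry $r_j$ \emph{points} $x\in g_j^{-1}(y)$ at which the values of $p_j$ form a basis of $\R^{r_j}$. Each such point has the children $(k,g_k(x))$, $k\in I\setminus\{j\}$.

A \emph{branch} is the path from the root to a terminal vertex. The tree is \emph{regular} if all branches are regular, and it \emph{lies in} $O$ if all its points do.
\end{definition}

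Trees of a fixed shape are parametrized by an open set of pairs $(y,t)$, where $y$ is the root and $t$ lists the fiber coordinates of all points. Put $F_I=\sum_{j\in I}p_j\cdot\varphi_j\circ g_j$. Solving for $\varphi_j$ at each non-terminal vertex gives
\begin{equation}\label{eq:tree}
\varphi_i(y)=\sum_{\text{points }x}a_x\,F_I(x)+\sum_{\text{terminal }v=(j,y')}b_v\,\varphi_j(y')\,,
\end{equation}
where $(i,y)$ is the root. The vectors $a_x$ and the matrices $b_v$ are continuous in $(y,t)$.

The basis condition at a vertex is dense. To see this, suppose $l-1<r_j$ of the vectors are independent. By (N2), the next one cannot stay in their span on an open set of parameters. Combined with Lemma~\ref{lem:paths}, this gives:
\begin{itemize}
\item[(D)] For the shape in which all terminal vertices have depth $m$, regular trees form a dense open subset of all choices of the root and of the points.
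\end{itemize}
In particular, the roots of regular trees lying in an open set $O$ contain a dense open subset of $g_i(O)$.

If $I\subseteq e$, each $I$-tree lies in one leaf of $e$. By the Kuratowski--Ulam theorem~\cite[Thm.~8.41]{Kec}, a dense open subset of a product of Euclidean open sets has dense sections over a residual set. Hence (D) and Lemma~\ref{lem:paths} hold within a residual family of leaves, for all $I\subseteq e$ and all words in $e$. We call these leaves \emph{generic}.

\subsection{Existence of networks}
In what follows, a family such as $S=(S_j)$ has one set $S_j\subseteq Y_j$ for each index. A branch \emph{ends in} $S$ if its terminal vertex $(j,y)$ has $y\in S_j$.

\begin{definition}
A \emph{cell} is a family of trees of one shape with $(y,t)\in A\times Q$, where the \emph{base} $A$ is compact and $Q$ is a compact box with nonempty interior. For a finite set of cells, let $A_j$ be the union of the bases of index $j$. The \emph{core} $A_j^\circ$ is the union of their interiors.

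Given open sets $S=(S_j)$, a finite set of cells of $I$-trees is an \emph{$I$-network relative to $S$} if each branch of each cell satisfies one of the following for all values of the parameters: it ends in $S$, or it is regular and ends in $(A_j)$. When $S$ is empty, we speak of an \emph{$I$-network}.

For $I\subseteq e$ and a leaf $L$ of $e$, an \emph{$I$-trap on $L$} is a finite set of cells of regular $I$-trees in $L$ whose branches all end in the core. Here bases and interiors are taken in the coordinate $u$ of $g_j(L)$.
\end{definition}

By compactness, the bases and boxes of a trap on $\{z_e=z_0\}$ also define a trap on every nearby leaf. Multiplying the bases by a short interval $[z_0-\varepsilon,z_0+\varepsilon]$ therefore gives a network. We call this \emph{thickening}.

We also use \emph{grafting}. Suppose that some terminal vertices of a cell always lie in the core of a given set of cells. For each root, fix a parameter in the interior of the box. Attach at each of these vertices a cell whose base contains it in its interior. This remains possible for nearby roots and parameters. So finitely many cells of the larger trees cover the old base, and their core covers its interior.

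\begin{proposition}\label{prop:network}
For every nonempty $I$ and every nonempty open $O\subseteq U$, there are an $I$-network lying in $O$ and a point $x\in O$ with $g_i(x)\in A_i^\circ$ for all $i\in I$. If $I\subseteq e$ and $L$ is a generic leaf of $e$ that meets $O$, the same holds with an $I$-trap on $L$ and with $x\in L$.
\end{proposition}

A branch that stays in a cluster cannot leave its leaf, and this leaf need not be generic. The next lemma, which is valid on every leaf, handles such branches. Its proof follows that of the proposition.

\begin{lemma}\label{lem:thin}
Consider a trap on a leaf $L$, lying in an open set $O$ and having core $A^\circ$. Let $O_1\subseteq O$ be open, with $O_1\cap L$ dense in $O\cap L$. Then a dense set of points of each $A_j^\circ$ belongs to cores of traps on $L$ that lie in $O_1$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:network}]
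We use induction on $|I|$. If $|I|=1$, trees have no branches and one cell suffices. Let $|I|\ge2$, and suppose first that $I$ is not contained in a cluster.

\emph{Step 1: choice of a seed.} Call two points of $O$ equivalent if they are joined by a finite chain in $O$ whose consecutive points have the same value of some $g_i$, $i\in I$. Take a word of length at least $m$ that uses all letters of $I$. By Lemma~\ref{lem:paths} it has a submersive path in $O$, so some equivalence class $O'$ has nonempty interior. Since the $g_i$ are open maps, $O'$ is open.

Let $\Omega$ be the set of $x\in O'$ with the following property. For each cluster $e$ that meets $I$, there is an $(e\cap I)$-trap in $O'$, on the leaf through $x$, whose core contains $g_j(x)$ for all $j\in e\cap I$. The set $\Omega$ is open because traps persist on nearby leaves. It is dense in $O'$ by the induction hypothesis. By (D), there is a ball $B_0$ with closure in $\Omega$ such that, for each $i\in I$, every $y\in g_i(\overline{B_0})$ is the root of a regular $I$-tree in $\Omega$.

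Put $S_j=g_j(B_0)$. Let $Z_j$ be the union of the cores $A_j^\circ$ of all $I$-networks relative to $S$ that lie in $O'$. It is open. It is nonempty, because a small cell of trees of depth one in $B_0$ is such a network. By grafting,
\begin{equation}\label{eq:transitive}
\text{the core of any $I$-network in $O'$ relative to $Z$ is contained in $Z$.}
\end{equation}

\emph{Step 2: $Z_j$ is dense in $g_j(O')$.} Let $O''$ be a nonempty open subset of $O'\cap g_j^{-1}(Z_j)$. The induction hypothesis gives an $(I\setminus\{j\})$-network in $O''$. Add to each of its points a terminal child of index $j$. The result is an $I$-network relative to $Z$. By~\eqref{eq:transitive}, $O''$ meets $g_i^{-1}(Z_i)$ for every $i\ne j$.

The sets $O'\cap g_i^{-1}(Z_i)$, $i\in I$, therefore have a common closure in $O'$. Since $g_i$ is open, this closure equals $O'\cap g_i^{-1}(\overline{Z_i})$ for each $i$. It is thus a nonempty union of equivalence classes, so it equals $O'$.

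\emph{Step 3: every $y\in g_i(\overline{B_0})$ is the root of a regular tree ending in $Z$.} Start from a regular tree in $\Omega$ with root $y$, and vary only $t$. For each branch, the parameters $t$ for which it ends in $Z$ form an open set. It suffices to show that this set is dense near the initial parameter. For a submersive branch this follows from Step~2.

Otherwise the letters of the branch lie in a cluster $e$, and its endpoint $(j,g_j(x))$ depends submersively on $t$ within $g_j(L)$, where $L$ is the leaf determined by $y$. Since $x\in\Omega$, the endpoint lies in the core of an $(e\cap I)$-trap on $L$ in $O'$. Let
\[
O_1=O'\cap\bigcap_{k\in I\setminus e}g_k^{-1}(Z_k)\,.
\]
For $k\notin e$ the map $g_k|_L$ is a submersion, so $O_1\cap L$ is dense in $O'\cap L$ by Step~2. Any $(e\cap I)$-trap in $O_1$ can be thickened and given terminal children with indices in $I\setminus e$. It then becomes an $I$-network relative to $Z$. By Lemma~\ref{lem:thin} and~\eqref{eq:transitive}, $Z_j$ is dense in $g_j(L)$ near the endpoint, as required.

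\emph{Step 4: closing the network.} By Step~3 and compactness, there are finitely many cells of regular trees ending in $Z$ whose core covers every $g_i(\overline{B_0})$. Call them seed cells. Their endpoints are covered by the cores of finitely many networks relative to $S$. In these networks, graft seed cells onto all branches that end in $S$. The new branches have regular final segments, so they are regular, and they end in the cores just chosen. The grafted cells together with the seed cells form an $I$-network. Any $x\in B_0$ has the required property.

Finally, suppose $I\subseteq e$, and let $L$ be a generic leaf meeting $O$. Run Steps~1--4 on the manifold $L$, for the maps $g_i|_L:L\to g_i(L)$. There every regular path is submersive. We can therefore take $\Omega=O'$, and the second paragraph of Step~3 is not needed. In the definition of $Z$, require the branches that do not end in $S$ to end in the core. The traps supplied by the induction hypothesis in Step~2 have this property, and grafting preserves it. So Step~4 produces a trap on $L$. Thickening it gives the network.
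\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Let $\calT$ be the open set of regular trees in $O\cap L$ that have one of the shapes of the given trap and end in $A^\circ$. Every point of $A_j$ is the root of a tree in $\calT$. The trees of $\calT$ that lie in $O_1$ form a dense open subset $\calT_1$. Call $u\in A_j^\circ$ \emph{free} if $\calT_1$ is dense among the trees of $\calT$ with root $u$. By the Kuratowski--Ulam theorem, free points are residual in $A_j^\circ$. Let $D_j\subseteq A_j^\circ$ consist of the roots of trees in $\calT_1$. It is open and dense in $A_j^\circ$.

All endpoints depend submersively on $t$ within the leaf. We use this twice.

First, every point of $A_j$ is the root of a tree in $\calT$ ending in $D$. By compactness, these trees can be chosen to end in the interiors of fixed compact sets $A'_k\subseteq D_k$. At a free root, the tree can be perturbed into $\calT_1$. Thus every free point is interior to the base of a cell in $O_1$ ending in $A'$. Call these cells of the first kind.

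Second, every point of $A'_j$ is the root of a tree in $\calT_1$, which can be perturbed so that all endpoints are free. The point is then interior to the base of a cell in $O_1$ ending in the core of finitely many cells of the first kind. Cover $A'$ by the core of finitely many such cells. Together with the cells of the first kind that they use, they form a trap in $O_1$. Adding one more cell of the first kind puts any given free point in its core.
\end{proof}

\section{The Stability Estimate}\label{sec:estimate}
We now prove Proposition~\ref{prop:estimate}. Averaging~\eqref{eq:tree} over a network gives an integral equation for $\varphi$. Its kernel is bounded except for terms that stay within a leaf. We remove those terms by solving the subsystem of each cluster. Sections~\ref{sec:average} and~\ref{sec:gap} prepare this, and Section~\ref{sec:finish} completes the proof.

\subsection{Averaging over a network}\label{sec:average}
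Fix a network for $I=\{1,\dots,N\}$ as in Proposition~\ref{prop:network}. Let $K_j\supseteq A_j$ be the compact set of positions of all vertices of index $j$ in its trees. The set $E_0=\bigcap_jg_j^{-1}(K_j)$ contains all points of these trees, and it contains a ball $B$. The subtree below any non-terminal vertex of a cell is again a cell ending in $(A_j)$. Assign to each $y\in K_j$, in a Borel way, a cell with root $y$. We use an original cell if $y\in A_j$, and a subtree otherwise.

Given Borel sets $N_e\subseteq\R$, define
\[
E=\{x\in E_0:z_e(x)\notin N_e\text{ for all }e\}\,,\qquad
K_j'=\{y\in K_j:z_e(y)\notin N_e\text{ for all }e\ni j\}\,.
\]
Then $g_j(E)\subseteq K_j'$, and we have a bounded operator
\[
T:\ H=\bigoplus_jL^2(K_j';\R^{r_j})\to L^2(E)\,,\qquad T\varphi=\sum_jp_j\cdot\varphi_j\circ g_j\,.
\]

We will repeatedly use the fact that a compact family of $C^1$ submersions pushes Lebesgue measure on a compact set forward to uniformly bounded densities. With~\eqref{eq:alternative}, it gives $\beta_0>0$ such that the following holds whenever all $|N_e|\le\beta_0$. For every $y\in K_j'$, at least half of the parameters $t$ in the assigned box give a tree lying in $E$. We assume $|N_e|\le\beta_0$ from now on.

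Averaging~\eqref{eq:tree} over these parameters gives $\varphi=RT\varphi+P\varphi$, where $R$ and $P$ are bounded on $L^1$ and on $L^\infty$. Hence $\varphi=(1+P)RT\varphi+P^2\varphi$. The operator $P$ reads only values on $(A_j)$, and all branches starting there are regular. A submersive branch contributes a bounded kernel. A regular branch in a cluster contributes a bounded kernel on each leaf. Therefore
\begin{equation}\label{eq:global}
\varphi=(1+P)RT\varphi+W_0\varphi+P\sum_eM_e\varphi\,,
\end{equation}
where $W_0:L^1\to L^\infty$ is bounded. The components of $M_e\varphi$ with index outside $e$ vanish, and the others have the form
\begin{equation}\label{eq:Me}
(M_e\varphi)(y)=\big\langle q_y,\varphi_e(z)\big\rangle\,,\qquad z=z_e(y)\,,\quad\|q_y\|_\infty\le C\,.
\end{equation}
Here $\varphi_e(z)$ is the restriction of $(\varphi_j)_{j\in e}$ to $\{z_e=z\}$. On these level sets, both in $Y_j$ and in $U$, we use the measures obtained by disintegrating Lebesgue measure with respect to $\rd z$.

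Fix a cluster $e$ and $z\notin N_e$. Let $E_z=E\cap\{z_e=z\}$, let $H_z$ be the $L^2$ space in which $\varphi_e(z)$ lives, and let $T_z:H_z\to L^2(E_z)$ be the sum of the terms with $j\in e$. Deleting from our trees all vertices with index outside $e$, together with their descendants, leaves $e$-trees. The same averaging on the leaf gives
\begin{equation}\label{eq:leaf}
\psi=R_zT_z\psi+Q_z\psi\qquad(\psi\in H_z)\,.
\end{equation}
The operator $R_z$ is bounded on $L^1$ and $L^\infty$, hence on $L^2$, and $Q_z$ is bounded from $L^1$ to $L^\infty$. \emph{These bounds do not depend on $z$ or on the removed sets.}

\subsection{Estimates on the leaves}\label{sec:gap}
An operator bounded from $L^1$ to $L^\infty$ has a bounded kernel, so $Q_z$ is compact on $H_z$. By~\eqref{eq:leaf}, $T_z$ has closed range. The measurable function
\[
\gamma_e(z)=\min\Big\{1,\ \inf\big\{\|T_z\psi\|_2:\ \psi\perp\ker T_z,\ \|\psi\|_2=1\big\}\Big\}
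\]
is therefore positive. It need not be bounded below, and discarding the bad leaves of one cluster changes the leaves of all the others.

\begin{lemma}\label{lem:gap}
For every $\beta\in(0,\beta_0]$, the sets $N_e$ can be chosen with $|N_e|\le\beta$ so that, for some $C$,
\begin{equation}\label{eq:L1leaf}
\|\psi\|_1\le C\|T_z\psi\|_1\qquad\text{for all $e$, all $z\notin N_e$ and all $\psi\perp\ker T_z$}\,.
\end{equation}
\end{lemma}

\begin{proof}
We first show that $\gamma_e$ is stable. Enlarge the sets $N_{e'}$, $e'\ne e$, by total measure at most $\delta$, and mark the new objects with a tilde. The gradients of $z_e$ and $z_{e'}$ are independent, so $E_z\setminus\tilde E_z$ has measure at most $C\delta$ in the leaf.

Let $\psi\perp\ker\tilde T_z$ be a unit vector, and put $\mu=\|\tilde T_z\psi\|_2$. By~\eqref{eq:leaf}, the function $\eta=\tilde Q_z\psi$ satisfies $\|\psi-\eta\|_2\le C\mu$ and $\|\eta\|_\infty\le C$. Extend both functions by zero to elements of $H_z$. Then
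\[
\|T_z\psi\|_2\le C\mu+\|T_z\eta\|_2\le C\mu+\|\tilde T_z\eta\|_2+C\sqrt\delta\le C(\mu+\sqrt\delta)\,.
\]
Elements of $\ker T_z$ restrict to elements of $\ker\tilde T_z$, so $\psi\perp\ker T_z$. Consequently
\begin{equation}\label{eq:stable}
\gamma_e(z)\le C_0\big(\tilde\gamma_e(z)+\sqrt\delta\big)\,,
\end{equation}
with $C_0\geq1$ independent of $z$ and of the removed sets.

Now list the clusters as $e_1,\dots,e_k$, and start with nothing removed. At stage $s$, set $N_{e_s}=\{z:\gamma_{e_s}(z)<\varepsilon_s\}$, computed with the removals made so far. Its measure tends to zero with $\varepsilon_s$. Choose $\varepsilon_s$ so that this measure is at most $\beta$, and at most $k^{-1}(\varepsilon_l/2C_0)^2$ for every $l<s$. This removal does not change the remaining leaves of $e_s$. Applying~\eqref{eq:stable} between stage $s$ and the last stage shows that, in the end, $\gamma_{e_s}\ge\varepsilon_s/2C_0$ outside $N_{e_s}$.

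It remains to pass from $L^2$ to $L^1$. Let $\Pi_z$ be the orthogonal projection onto $\ker T_z$. Elements $s$ of this kernel satisfy $s=Q_zs$, so $\|s\|_\infty\le C\|s\|_2$. By duality, $\|\Pi_zh\|_2\le C\|h\|_1$. Let $\psi\perp\ker T_z$, and put $f=T_z\psi$ and $\eta=Q_z\psi=\psi-R_zf$. Then
\[
\|T_z\eta\|_\infty\le C\|\psi\|_1\,,\qquad\|T_z\eta\|_1\le C\|f\|_1\,,\qquad\|\Pi_z\eta\|_2=\|\Pi_zR_zf\|_2\le C\|f\|_1\,.
\]
The lower bound on $\gamma_e$ gives $\|\eta\|_2\le C\|T_z\eta\|_2+\|\Pi_z\eta\|_2$. Hence
\[
\|\psi\|_1\le C\|f\|_1+C\|f\|_1^{1/2}\|\psi\|_1^{1/2}\,,
\]
which implies~\eqref{eq:L1leaf}.
\end{proof}

\subsection{The estimate for the full system}\label{sec:finish}
\begin{proof}[Proof of Proposition~\ref{prop:estimate}]
We may assume $\beta\le\beta_0$. Choose the sets $N_e$ by Lemma~\ref{lem:gap}. For a superposition $F$, let $\varphi=\varphi(F)\in H$ be the least-norm solution of $T\varphi=F|_E$. It depends linearly on $F$.

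This one choice is the least-norm choice for every cluster at once. Indeed, $z\mapsto\Pi_z\varphi_e(z)$, completed by zero components outside $e$, is an element of $\ker T$. It is orthogonal to $\varphi$, so it vanishes. Thus~\eqref{eq:L1leaf} applies to $\varphi_e(z)$ for almost every $z$.

By~\eqref{eq:L1leaf}, the functional $T_z\psi\mapsto\langle q_y,\psi\rangle$, defined for $\psi\perp\ker T_z$, is bounded in the norm of $L^1(E_z)$. The Hahn--Banach theorem, applied to each component, gives a function $\kappa_y$ on $E_z$ with
\[
|\kappa_y|\le C\,,\qquad T_z^*\kappa_y=(1-\Pi_z)q_y\,.
\]
In leaf coordinates, these conditions define a Borel set of pairs $(y,\kappa)$ with $\kappa$ in a fixed $L^2$ space. A Borel set with nonempty sections has a Lebesgue measurable selection~\cite[Thm.~18.1]{Kec}, so we can take $\kappa_y$ measurable in $y$. Now~\eqref{eq:Me} becomes
\[
(M_e\varphi)(y)=\int_{E_z}\kappa_y\,T_z\varphi_e(z)=\int_{E_z}\kappa_y\,F-\sum_{k\notin e}\int_{E_z}\kappa_y\;p_k\cdot\varphi_k\circ g_k\,.
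\]
As a function of $y$, the first term has $L^1$ norm at most $C\|F\|_{L^1(E)}$. For $k\notin e$, the restrictions of $g_k$ to the leaves are submersions, uniformly in $z$. So the remaining terms are bounded pointwise by $C\|\varphi\|_1$. Substituting in~\eqref{eq:global}, we obtain
\[
\varphi=\Lambda F+W\varphi\,,
\]
with fixed bounded operators $\Lambda:L^1(E)\to L^1$ and $W:L^1\to L^\infty$.

The operator $W$ is Hilbert--Schmidt on $L^2$. Since $W$ also maps $L^1$ into $L^2$, its square is a norm limit of finite-rank operators on $L^1$. Choose a finite-rank operator $W'$ with $\|W^2-W'\|\le\frac12$ on $L^1$, and let $V_0=\{F:W'\varphi(F)=0\}$. This subspace has finite codimension. For $F\in V_0$,
\[
\varphi=(1+W)\Lambda F+(W^2-W')\varphi\,,
\]
so $\|\varphi\|_1\le C\|F\|_{L^1(E)}$. Extending each $\varphi_j$ by zero to $Y_j$ finishes the proof.
\end{proof}

Hypothesis (H) ensures that all leaves are hypersurfaces. Every map outside a cluster is then a submersion on each of its leaves, and the removed sets meet every remaining leaf in a set of small measure. Both facts can fail for leaves of higher codimension. This is what prevents the argument from covering all $C^1$ systems of rank three and higher.

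\end{document}
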